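\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}

\begin{document}
\title{Schur sampling and mass production of unitaries\\ in matrix multiplication time}
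\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak Schur sampling is the entangled measurement underlying spectrum estimation and Keyl's tomography algorithm. We show that it can be performed on $n$ copies of any $d$-dimensional mixed state, with error~$\delta$, using $n^{\omega/2+\eta}\,\mathrm{polylog}(d/\delta)$ gates. Here $\omega$ is the matrix multiplication exponent and $\eta>0$ is any constant, so the exponent can be taken below~$1.19$.

The same bound holds for the Schur transform and for the quantum Fourier transform over the symmetric group, with two restrictions. The input must be supported on Young diagrams with $O(\sqrt n)$ rows, and the irreducible representations are delivered in encoded form rather than in the Young and Gelfand--Tsetlin bases. Every tensor power state meets the first condition up to exponentially small error.

We also show that an arbitrary $d\times d$ unitary, given by its entries, can be applied to each of $d^2$ qudits in an arbitrary joint state using $d^{\omega+\eta}\,\mathrm{polylog}(1/\delta)$ gates in total. Both results rest on a new algorithm that moves an unknown vector in an unknown irreducible polynomial representation of $\U(K)$, of degree at most~$t$, to the highest weight vector. It uses the group action only $(t+K)^{\eta}\,\mathrm{polylog}(1/\delta)$ times.
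\end{abstract}

\section{Introduction}

Many optimal procedures for learning a mixed state $\rho\in\C^{d\times d}$ from $\rho^{\otimes n}$ are described in terms of the Schur--Weyl decomposition
\begin{equation}\label{eqn:sw}
 (\C^d)^{\otimes n}\cong\bigoplus_{\lambda\vdash n,\ \ell(\lambda)\le d}\Sp_\lambda\otimes\V^d_\lambda .
\end{equation}
Measuring the Young diagram $\lambda$ is called \emph{weak Schur sampling}. Its outcome has the Schur--Weyl distribution $\SW^n(\alpha)$, where $\alpha$ is the spectrum of~$\rho$, and $\lambda/n$ is an estimate of~$\alpha$~\cite{ARS88,KW01}. Keyl~\cite{Key06} follows this with a measurement of $\V_\lambda^d$ along rotated highest weight vectors. O'Donnell and Wright~\cite{OW16} proved that these measurements learn a rank-$r$ state to trace distance $\eps$ from $O(rd/\eps^2)$ copies, and the top $k$ eigenvalues of any state from $O(k^2/\eps^2)$ copies.

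Those bounds count copies. In this work we count gates. A natural benchmark is $n^{3/2}$. The distribution $\SW^n(\alpha)$ is that of the Robinson--Schensted--Knuth (RSK) shape of a random word. Inserting $n$ letters into a tableau with $\sqrt n$ rows can take about $n^{3/2}$ steps, and the fastest RSK algorithm we know of takes time $O(n^{3/2}\log n)$~\cite{Tis22}. We show that the quantum measurement can be done faster than this.

Throughout, circuits consist of one- and two-qubit gates on arbitrary pairs of qubits. Classical processing is included in the gate count, and no quantum random access memory is assumed. The constant $\eta>0$ is arbitrary, and $\Ot(\cdot)$ hides factors polylogarithmic in the dimensions, the number of qudits, and $1/\delta$. These factors may depend on~$\eta$.

\begin{theorem}\label{thm:wss}
Suppose $\rho\in\C^{d\times d}$ has spectrum $\alpha$ and is known to have rank at most~$r$. Given $\rho^{\otimes n}$, one can sample from $\SW^n(\alpha)$, up to total variation distance~$\delta$, using $\Ot\bigl(n^{1+\eta}\min(r,\sqrt n)^{\omega-2}\bigr)\le\Ot(n^{\omega/2+\eta})$ gates.
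\end{theorem}

Since $\omega<2.372$~\cite{ADV+25}, the exponent can be taken to be $1.186$. The recently announced bound $\omega\le 9/4$~\cite{Ope26a} would make it $9/8+\eta$. If $\omega=2$, the circuit has almost linear size. These results are asymptotic, and we make no claim of practicality.

Theorem~\ref{thm:wss} follows from a coherent version. Write $\calH_\ell$ for the sum of the terms in~\eqref{eqn:sw} for which $\lambda$ has at most $\ell$ rows.

\begin{theorem}\label{thm:schur}
Let $1\le\ell\le\min(n,d)$. There is a circuit with $\Ot\bigl(n^\eta(n+\ell^2)\ell^{\omega-2}\bigr)$ gates whose restriction to $\calH_\ell$ is within $\delta$, in operator norm, of an isometry
\[
 s\otimes v\ \mapsto\ |\lambda\rangle\otimes e_\lambda(s)\otimes\iota_\lambda(v),\qquad s\in\Sp_\lambda,\ v\in\V_\lambda^d .
\]
Here $e_\lambda$ and $\iota_\lambda$ are isometric embeddings into two separate qubit registers.
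\end{theorem}

This is a Schur transform in the sense that it computes $\lambda$ and separates the two tensor factors. It does not express them in the Young and Gelfand--Tsetlin bases. It also gives no improvement for very tall diagrams. Neither restriction matters in parts (b) and~(c) of the following corollary.

\begin{corollary}\label{cor:apps}
Let $r\le\min(n,d)$. The following can be implemented with error~$\delta$.
\begin{enumerate}
\item[(a)] The quantum Fourier transform over the symmetric group $\mathfrak S(n)$, in the encoded sense of Theorem~\ref{thm:schur}, on the irreducible representations with at most $\lceil4\sqrt n\rceil$ rows. These carry all but $2^{-4\sqrt n}$ of the Plancherel measure. The cost is $\Ot(n^{\omega/2+\eta})$ gates.
\item[(b)] Random purification~\cite{TWZ25}: converting $\rho^{\otimes n}$, for $\rho$ of rank at most~$r$, into $n$ copies of one uniformly random purification in $\C^d\otimes\C^r$. The cost is $\Ot(n^\eta(n+r^2)r^{\omega-2})$ gates.
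\item[(c)] Keyl's measurement on $\rho^{\otimes n}$, for $\rho$ of rank at most~$r$, reporting $\lambda$ and the first $r$ columns of the unitary to accuracy~$\delta$. The cost is $\Ot(n^\eta(n+rd)r^{\omega-2})$ gates.
\end{enumerate}
\end{corollary}

In particular, the top-$k$ eigenvalue algorithm of~\cite{OW16} can be run with $\Ot((k/\eps)^{\omega+\eta})$ gates. The tomography algorithm analyzed there can be run on its $n=O(rd/\eps^2)$ copies with $\Ot(n^{1+\eta}r^{\omega-2})$ gates.

The first efficient Schur transform, of size $\poly(n,d)$, is due to Bacon, Chuang, and Harrow~\cite{BCH06}. Krovi~\cite{Kro19} obtained size $\poly(n,\log d)$ from Beals's Fourier transform over $\mathfrak S(n)$~\cite{Bea97}. Bruinsma, Grinko, and Ozols~\cite{BGO26} implemented the latter with $\Ot(n^3)$ gates, and the preprint~\cite{Sym26} improves on this further. These transforms work on all inputs and in the standard bases. For a different approach to Schur sampling see~\cite{BBC+26}. Polynomial-size circuits for Keyl's measurement appear in~\cite{PGM26,Uni26}, and for sample-optimal tomography via random purification in~\cite{PSTW25}. We know of no earlier circuit of size $o(n^{3/2})$ for weak Schur sampling of general states with $d\ge\sqrt n$.

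\subsection{Mass production of unitaries}

A generic $d\times d$ unitary needs about $d^2$ gates. Our second result is that applying it to many qudits at once is far cheaper per qudit.

\begin{theorem}\label{thm:mass}
There is a circuit with $\Ot\bigl((n+d^2)d^{\omega-2+\eta}\bigr)$ gates that takes the entries of any $U\in\U(d)$, to polylogarithmically many bits, and applies $U^{\otimes n}$ to $(\C^d)^{\otimes n}$ with error $\delta$ in operator norm. The register describing $U$ may be in superposition.
\end{theorem}

For $n\ge d^2$ this is $\Ot(d^{0.372})$ gates per qudit. Quantum mass production was introduced by Kretschmer~\cite{Kre23}, and Sun~\cite{Sun26} recently obtained $\Ot(d^2+dn)$ gates. One can reach $\Ot(\sqrt d)$ gates per qudit by combining Rosenthal's synthesis algorithm~\cite{Ros21} with batched table lookups~\cite{BBG+13}. The recent solution of the unitary synthesis problem~\cite{Ope26b} uses only $\mathrm{polylog}(d)$ queries, but it has constant error and gives no efficient construction of its oracle.

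\subsection{Finding the highest weight vector}

Both theorems rely on an algorithm that can be stated without reference to qudits.

\begin{definition}
Let $\pi$ be a unitary representation of $\U(K)$ on a space~$\calH$. A \emph{$\pi$-circuit} acts on $\calH$ and ancilla qubits, and touches $\calH$ only through two kinds of \emph{queries}. A \emph{rotation} applies $\pi(U)$, where $U$ is described in an ancilla register. A \emph{weight query} adds the weight of a weight vector into an ancilla register.
\end{definition}

\begin{theorem}\label{thm:hw}
For all $K,t,\delta$ there is a $\pi$-circuit with $Q=\Ot((t+K)^\eta)$ queries and $\Ot(QK^{\omega+\eta})$ other gates that has the following property. For every partition $\lambda$ with at most $t$ boxes and at most $K$ rows, it takes every state of $\V^K_\lambda$ to the highest weight vector with probability at least $1-\delta$.
\end{theorem}

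The circuit does not depend on~$\lambda$, and one further weight query reveals $\lambda$ exactly. It is a quantum counterpart of diagonalizing a Hermitian matrix.

The proof, in Section~\ref{sec:hw}, can be read independently of Sections~\ref{sec:schur} and~\ref{sec:mass}. With a single rotation we perform a measurement whose Kraus operators are proportional to $\pi_\lambda(g)$, where $g$ is a product of two Gaussian matrices. Repeating it acts like subspace iteration and separates rows of $\lambda$ whose lengths are far apart. A recursion then separates the rest exactly.

Several ingredients have precedents. Isotropic continuous measurement is known to drive a spin toward a coherent state~\cite{SJR+18,JC23}. Our one-query measurement is built from the classical realizations of holomorphic representations of $\U(K,K)$ on the positive cone and in the oscillator representation~\cite{KV78,FK94}. Analyzing Gaussian matrix products through triangular factors goes back to Newman~\cite{New86}, and the recursion is modeled on spectral divide-and-conquer~\cite{BGKS23}. Harmonic oscillator encodings are used to implement group actions and unitaries in~\cite{IJJS26,NY26}.

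\section{Preliminaries}\label{sec:prelims}

We write $\pi_\lambda$ for the irreducible representation of $\U(w)$ on $\V_\lambda^w$, extended to all matrices, and $h_\lambda$ for its unit highest weight vector. For upper triangular $T$ we have $\pi_\lambda(T)h_\lambda=\prod_aT_{aa}^{\lambda_a}\,h_\lambda$. The character of $\pi_\lambda$ is the Schur polynomial $s_\lambda$, and $\dim(\lambda)$ denotes $\dim\Sp_\lambda$. The hook-content formula says
\begin{equation}\label{eqn:hook}
 \dim\V^w_\lambda=s_\lambda(I)=\frac{\dim(\lambda)}{|\lambda|!}\,(w)_\lambda,\qquad\text{where } (w)_\lambda=\prod_{(i,j)\in\lambda}(w+j-i).
\end{equation}
Pieri's rule and its dual say
\begin{equation}\label{eqn:pieri}
 s_\lambda(H)\tr(H^{\pm1})=\sum_{i=1}^ws_{\lambda\pm e_i}(H),
\end{equation}
where a term is omitted if its index is not nonincreasing.

We use two more standard facts. Let $N_a$ be the operator that sums the first $a$ coordinates of the weight, and let $E_{bc}$ be the usual Lie algebra generators.

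\begin{fact}\label{fact:top}
The largest eigenvalue of $N_a$ on $\V_\lambda^w$ is $\lambda_1+\dots+\lambda_a$. Its eigenspace, the \emph{top space} at~$a$, is the joint kernel of the $E_{bc}$ with $b\le a<c$. Given cuts $0=a_0\le a_1\le\dots\le a_k=w$, the intersection of their top spaces is an irreducible representation of the block-diagonal subgroup. It contains $h_\lambda$, and its $s$th tensor factor has highest weight $(\lambda_{a_{s-1}+1},\dots,\lambda_{a_s})$.
\end{fact}

\begin{fact}\label{fact:branch}
If $\V_\lambda^w$ is restricted to the unitary group of a subset of the coordinates, every highest weight that occurs has all its entries in $[\lambda_w,\lambda_1]$.
\end{fact}

Our circuits work in the spaces
\begin{equation}\label{eqn:howe}
 \calF_t(d,K)=\Sym^t(\C^d\otimes\C^K)\cong\bigoplus_{\lambda\vdash t}\V_\lambda^d\otimes\V_\lambda^K .
\end{equation}
The isomorphism is Howe duality~\cite{How95}, the linear form of the RSK correspondence. A basis is given by the ways of placing $t$ indistinguishable \emph{particles} in the cells of a $d\times K$ array. The group $\U(d)$ acts on the rows, and $\U(K)$ acts on the columns. The $\U(K)$-weight of a basis vector is its list of column sums. We store a basis vector as the list of its $t$ occupied cells, sorted by column and then by row.

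We take three circuit constructions from the literature.

\begin{fact}[{\cite[Results 2 and 3]{LCG24}}]\label{fact:sym}
With $\Ot(t)$ gates one can coherently convert a sorted list of $t$ cells into the uniform superposition of its rearrangements. With $\Ot(t+dK)$ gates one can convert between this form and the $d\times K$ table of occupation numbers.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{JIS+25}}]\label{fact:hermite}
Consider the map taking $|k\rangle$, for $k\le t$, to the $k$th Hermite function sampled on a grid of $\poly(t,1/\delta)$ points. It can be implemented with error $\delta$ using $\mathrm{polylog}(t/\delta)$ gates.
\end{fact}

\begin{fact}[\cite{DDH07,BGKS23,Sha24}]\label{fact:la}
For $w\times w$ matrices, products, QR decompositions, and Hermitian eigendecompositions can be computed with relative (backward) error $2^{-b}$ and failure probability $2^{-b}$ using $w^{\omega+\eta}\poly(b,\log w)$ bit operations.
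\end{fact}

Fact~\ref{fact:la} also yields inverses and polar and singular value decompositions of matrices with condition number $2^{O(b)}$. We always take $b$ polylogarithmic. Classical computations are run reversibly, with their random bits in a separate register, and their workspace is uncomputed.

Sometimes we must process a collection of matrices whose sizes depend on the data and sum to at most~$K$. We pad each size to a power of two $\bar w$, provide $2K/\bar w$ slots for each~$\bar w$, and route the matrices to the slots with a sorting network. The total cost remains $\Ot(K^{\omega+\eta})$.

In a rotation query, $U$ means the unitary closest to the stored matrix. If the stored matrix is not unitary to within the working precision, $U$ means the identity.

\section{Circuits acting on wave functions}\label{sec:wave}

We identify a register of $b$ qubits with a space of step functions in $L^2(\R)$, having $2^b$ steps of width $h=\sqrt{2\pi/2^b}$ around the origin. Distances between register states and wave functions are measured in~$L^2$. Wave functions may take values in a Hilbert space.

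We will use the estimate $\|G(\cdot+z)-G\|\le|z|\,\|\nabla G\|$ repeatedly. It shows that a wave function with polynomially bounded gradient and tails is approximated well with polylogarithmic~$b$. Similarly, a unitary that is a Lipschitz function of a register may be evaluated at grid points. A one-dimensional Gaussian wave function, with mean and width read from other registers, can be prepared with polylogarithmically many gates~\cite{KW08}.

\begin{lemma}\label{lem:fourier}
Let $G$ be a unit vector in $L^2(\R^D)$. Suppose that under both $|G|^2$ and $|\widehat G|^2$, each coordinate lies in $[-B,B]$ with probability at least $1-(\delta/D)^4$. If $1/h$ is a large enough polynomial in $B,D,1/\delta$, then the discrete Fourier transform on each register takes $G$ to within $O(\delta)$ of~$\widehat G$.
\end{lemma}

\begin{proof}
Consider one coordinate. The discrete transform, preceded by projection onto step functions, is a contraction with kernel $(2\pi)^{-1/2}e^{-i\bar x\bar y}$, where bars denote rounding to the grid. On $[-B,B]^2$ this kernel is within $O(B^2h)$ of the Fourier kernel in Hilbert--Schmidt norm. So the two outputs agree on $[-B,B]$ up to $O(\delta^2/D^2)$. The exact output has almost all its norm there, so the discrete output has norm $O(\delta/D)$ elsewhere. The transforms on different coordinates are commuting contractions, and hence the $D$ errors add.
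\end{proof}

A diffeomorphism $\Phi$ between open subsets of $\R^D$ defines a unitary $\calP_\Phi$ by
\[
 (\calP_\Phi G)(\Phi(x))=G(x)\,|\det\Phi'(x)|^{-1/2}.
\]

\begin{lemma}\label{lem:change}
Let $S\subseteq\R^D$. Suppose that on the $1/B$-neighborhoods of $S$ and $\Phi(S)$:
\begin{itemize}
\item $\Phi$, $\Phi^{-1}$, and their first two derivatives are bounded by $B$, and $\Phi^{\pm1}$ can be evaluated with $\Ot(L)$ gates;
\item with $\Ot(L)$ gates one can factor $\Phi'(x)$ into $O(1)$ diagonal or orthogonal maps, each of which, along with its inverse, has norm at most $B$ and can be evaluated with $\Ot(L)$ gates.
\end{itemize}
Then a circuit with $(L+D)\,\mathrm{polylog}(LBD/\delta)$ gates implements $\calP_\Phi$ with error $O(\delta)$ on every unit vector $G$ that has $\|\nabla G\|\le B$ and norm at most $\delta$ outside~$S$.
\end{lemma}

\begin{proof}
Let $\gamma(\xi)=\pi^{-D/4}e^{-|\xi|^2/2}$, and let $\eps$ be small. Controlled on $x$, prepare a Gaussian in a second register so as to obtain
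\[
 \Psi_1(x,y)=G(x)\,\gamma\bigl(\eps^{-1}\Phi'(x)^{-1}(y-\Phi(x))\bigr)\,|\eps^D\det\Phi'(x)|^{-1/2}.
\]
We claim that this is close to
\[
 \Psi_2(x,y)=(\calP_\Phi G)(y)\,\gamma\bigl(\eps^{-1}(\Phi^{-1}(y)-x)\bigr)\,\eps^{-D/2}.
\]
Given the claim, we finish by undoing, controlled on $y$, the preparation of the isotropic Gaussian in~$x$.

To prove the claim, substitute $y=\Phi(x+\eps\xi)$ and multiply by the square root of the Jacobian. Then $\Psi_2$ becomes $G(x+\eps\xi)\gamma(\xi)$. On the region $\Omega=\{x\in S,\ |\xi|\le\sqrt D/\delta\}$, Taylor's theorem shows that $\Psi_1$ becomes $G(x)\gamma(\xi)(1+\eps\poly(B,D,1/\delta))$. For a suitable $\eps=1/\poly(B,D,1/\delta)$, both are therefore within $\delta^2$ of $G(x)\gamma(\xi)$ on~$\Omega$. That function has norm $1-O(\delta^2)$ on~$\Omega$. As $\Psi_1$ and $\Psi_2$ are unit vectors, $\|\Psi_1-\Psi_2\|=O(\delta)$.

It remains to prepare the Gaussian in $\Psi_1$. If $\Phi$ is a diagonal or orthogonal linear map, this Gaussian is a product state, so the lemma is proved for such maps. In general, start from an isotropic Gaussian, apply that special case once for each factor of $\Phi'(x)$, and add~$\Phi(x)$.
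\end{proof}

A \emph{Ginibre matrix} has independent standard complex Gaussian entries.

\begin{lemma}\label{lem:smin}
Let $G$ be a unit vector in $L^2(\C^{d\times w})$, where $d\ge w$ and $\|\nabla G\|\le B$. Under $|G|^2$, the least singular value is at least $1/\poly(B,d,1/\delta)$ with probability $1-\delta$.
\end{lemma}

\begin{proof}
The gradient of $|G|^2$ has $L^1$ norm at most~$2B$. So adding $s$ times a Ginibre matrix changes the distribution by $O(sdB)$ in total variation. If the least singular value of the sum is at most~$\eps$, some column is within $\sqrt w\eps$ of the span of the others. This has probability at most $w^2\eps^2/s^2$. Choose $s$ and then~$\eps$.
\end{proof}

Fast matrix multiplication can now be made to act on particles.

\begin{lemma}\label{lem:dense}
A rotation of the columns of $\calF_t(d,K)$ can be implemented with error $\delta$ using $\Ot(t+(d+K)K^{\omega-1+\eta})$ gates. The same holds for rows, with $d$ and $K$ exchanged.
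\end{lemma}

\begin{proof}
Symmetrize the list and append the qubit $(|0\rangle-i|1\rangle)/\sqrt2$ to each particle. Convert to a table of $2dK$ occupation numbers, and apply the Hermite transform to each entry. Regard the two real registers of each cell as the real and imaginary parts of an entry of a matrix $Z\in\C^{d\times K}$. With $\Ot(t+dK)$ gates we have implemented the Bargmann encoding
\begin{equation}\label{eqn:bargmann}
 \psi^{\otimes t}\ \mapsto\ (t!\,\pi^{dK})^{-1/2}\,\langle Z,\psi\rangle^t\,e^{-\|Z\|_F^2/2},\qquad\psi\in\C^d\otimes\C^K .
\end{equation}
In this encoding, rotating the columns by $U$ is the orthogonal change of variables $Z\mapsto ZU^{\mathsf T}$. An encoded unit vector $G$ has $t$ oscillator quanta, so $\|\nabla G\|^2$ and $\E\|Z\|_F^2$ are $O(t+dK)$. Apply Lemma~\ref{lem:change}, with $S$ a large ball, and undo the encoding.
\end{proof}

\section{The Schur transform}\label{sec:schur}

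In this section we reduce the Schur transform to column rotations, using Theorem~\ref{thm:hw}. We then deduce Theorems~\ref{thm:wss} and~\ref{thm:schur} and Corollary~\ref{cor:apps} from Theorem~\ref{thm:mass}.

The \emph{shape} of a set of qudits is the outcome of weak Schur sampling on that set. We first show that small sets have short shapes.

\begin{lemma}\label{lem:height}
Consider a permutation-invariant state of $n$ qudits, and let $p_m$ be the probability that $m$ given qudits are antisymmetric. Suppose $p_m\le A^m/m!$ for all~$m$. Then for $m\ge4\sqrt{At}$, the shape of $t$ given qudits has $m$ or more rows with probability at most $2^{-m}$.

The hypothesis holds with $A=1$ for $\rho^{\otimes n}$. If $\ell\le n/2$, it holds with $A=1+2\ell^2/n$ for every permutation-invariant state on~$\calH_\ell$.
\end{lemma}

\begin{proof}
Let $\Pi_S$ be the antisymmetrizer of a set $S$ of qudits. The sum of $\Pi_S$ over the $m$-subsets of $[t]$ is central in the group algebra. If $\lambda\vdash t$ has at least $m$ rows, its eigenvalue on $\Sp_\lambda$ is $\binom tm\dim(\lambda/1^m)/\dim(\lambda)$, where $\dim(\lambda/1^m)$ counts standard skew tableaus. This eigenvalue is at least~$1$, because a standard tableau is determined by the set of entries in the top $m$ boxes of its first column and the relative order of its other entries. Hence the probability in question is at most
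\[
 \tbinom tm\,p_m\le(e^2At/m^2)^m\le2^{-m}.
\]

For $\rho^{\otimes n}$, the number $p_m$ is the $m$th elementary symmetric polynomial in~$\alpha$, so $p_m\le1/m!$.

For the last claim, use the identity
\[
 \Pi_{[m]\cup\{k\}}=\frac1{m+1}\,\Pi_{[m]}\Bigl(1-\sum_{i\le m}(i\ k)\Bigr)\Pi_{[m]},\qquad k>m.
\]
For each $i\le m$, the sum $\sum_{k>m}(i\ k)$ is a Jucys--Murphy element. Its eigenvalues are contents of boxes, so on $\calH_\ell$ it is at least $-\ell$. Averaging the identity over $k$ gives $p_{m+1}\le\frac{p_m}{m+1}(1+\frac{m\ell}{n-m})$. The last factor is at most $A$ for $m\le\ell$, and $p_m=0$ for $m>\ell$.
\end{proof}

Fix $\ell$, put $A=1+2\ell^2/n$, and let $\delta'$ be a sufficiently small polynomial in $\delta/n$. Define
\[
 K_t=\min\bigl(\ell,\ \lceil4\sqrt{At}+\log_2(1/\delta')\rceil\bigr).
\]
Arrange the $n$ qudits at the leaves of a balanced binary tree.

\begin{proposition}\label{prop:tree}
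An isometry as in Theorem~\ref{thm:schur} can be implemented on $\calH_\ell$, with error~$\delta$, using $\Ot(n)$ gates and one run of the circuit of Theorem~\ref{thm:hw} for each internal node of the tree. At a node with $t$ leaves, that circuit acts on the columns of $\calF_t(d,K)$ for some $K\le2K_t$. The embedding $\iota_\lambda$ is $v\mapsto v\otimes h_\lambda\in\calF_n(d,\ell)$.
\end{proposition}

\begin{proof}
First permute the qudits at random, by sorting random keys and keeping the record in an ancilla. Then identify $(\C^d)^{\otimes n}$ with the subspace of $\calF_n(d,n)$ that has one particle in each column.

Each node will keep some of its columns \emph{active}. A leaf keeps its only column. An internal node with $t$ leaves takes the active columns of its two children and runs the circuit of Theorem~\ref{thm:hw} on them, with failure probability~$\delta'$. It keeps the first $K_t$ of them, or all of them if there are fewer. All measurements are deferred. Provided the inactive columns are empty, merging two children amounts to concatenating their lists.

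Consider the ideal process, which retains all $n$ columns and uses exact queries. Every step commutes with the action of $\U(d)$ on rows. Moreover, after the initial permutation and until a given node has been processed, every step commutes with the action of $\U(d)$ on that node's particles alone. So when the node is processed, the shape $\mu$ of its particles still has its initial distribution. By Lemma~\ref{lem:height}, $\mu$ has at most $K_t$ rows except with probability $O(\delta')$. (If $\ell>n/2$ then $4\sqrt{At}\ge t$, and this is trivial.)

If the children's inactive columns are empty, then by~\eqref{eqn:howe} the active columns carry the representation $\V_\mu^K$. Theorem~\ref{thm:hw} takes their state to $h_\mu$, in which column $a$ holds exactly $\mu_a$ particles. Thus the columns that the node drops are empty. Each node contributes $O(\sqrt{\delta'})$ to the error in norm.

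Let $C$ be the ideal process. Let $P$ project onto the states in which all particles lie in the root's active columns and those columns are in a highest weight vector. We have shown that $\|PC-C\|=O(n\sqrt{\delta'})$ on $\calH_\ell$. So the polar part of $PC$ is an isometry close to $C$, and it commutes with $\U(d)$. Its range lies in $\bigoplus_\lambda(\V^d_\lambda\otimes h_\lambda)\otimes(\text{ancillas})$. By Schur's lemma it has the form $s\otimes v\mapsto(v\otimes h_\lambda)\otimes e_\lambda(s)$ for some isometries~$e_\lambda$. Finally, we compute $\lambda$ from the column sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
Consider a node with $t$ leaves. A weight query costs $\Ot(t+K)$ gates. For a rotation, symmetrize the list, apply $U^{\otimes t}$ to the $t$ column indices, and unsymmetrize. By Fact~\ref{fact:sym} and Theorem~\ref{thm:mass} this costs $\Ot((t+K^2)K^{\omega-2+\eta})$. That bound also covers the other gates of Theorem~\ref{thm:hw}, per query.

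Since $K^2=\Ot(At)$ and $K\le2\ell$, the node costs $\Ot(n^{2\eta}At\,\ell^{\omega-2})$. The values of $t$ over all nodes sum to $\Ot(n)$, and $An=n+2\ell^2$. Rescaling $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wss}]
Take $\ell=\min(r,n,\lceil4\sqrt n+\log_2(1/\delta')\rceil)$. By Lemma~\ref{lem:height}, $\rho^{\otimes n}$ has all but $\delta'$ of its weight in~$\calH_\ell$. Apply Theorem~\ref{thm:schur} and measure~$\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
(a) The group algebra of $\mathfrak S(n)$ is the weight-$(1,\dots,1)$ subspace of $(\C^n)^{\otimes n}$. One regular action permutes the qudits, and so acts on~$\Sp_\lambda$. The other permutes the basis of $\C^n$, and so acts on the corresponding weight space of $\V^n_\lambda$. Theorem~\ref{thm:schur} separates these two factors. The maximally mixed state on the group algebra has $p_m=1/m!$, so Lemma~\ref{lem:height} gives the bound on the Plancherel measure.

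(b) Take $\ell=r$ and keep only the register $\calF_n(d,r)$. Twirl its columns by performing the measurement of Proposition~\ref{prop:ginibre} below and discarding the outcome. Then symmetrize the list. The result is $\bigoplus_\lambda\dim(\lambda)\,\pi_\lambda(\rho)\otimes I/\dim\V_\lambda^r$, which is the average of $(\psi\psi^\dagger)^{\otimes n}$ over purifications~$\psi$~\cite{TWZ25,PSTW25}.

(c) Take $\ell=r$, apply the encoding~\eqref{eqn:bargmann} to $\calF_n(d,r)$, and measure~$Z$. For the state $v\otimes h_\lambda$, the density of $Z$ relative to the Ginibre distribution is proportional to $|\langle v,\pi_\lambda(Z)h_\lambda\rangle|^2$. Write $Z=QT$ for the QR decomposition. Under the Ginibre distribution, $Q$ is a uniformly random $d\times r$ isometry independent of~$T$. The density factors as $|\langle v,\pi_\lambda(Q)h_\lambda\rangle|^2\prod_aT_{aa}^{2\lambda_a}$, so $Q$ is distributed as the first $r$ columns of Keyl's outcome. By Lemma~\ref{lem:smin} and Fact~\ref{fact:la}, it can be computed with $\Ot(dr^{\omega-1+\eta})$ gates.
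\end{proof}

\section{Mass production}\label{sec:mass}

We now prove Theorem~\ref{thm:mass}, using only Proposition~\ref{prop:tree} from the previous section. The Schur transform packs $d^2$ qudits into a $d\times d$ array, where Lemma~\ref{lem:dense} is efficient. The transform itself needs rotations. Near the root of the tree, the arrays are dense enough for Lemma~\ref{lem:dense}. Further down, the rotations are instances of mass production in smaller dimension.

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Call $\gamma>0$ \emph{admissible} if the theorem holds with gate count $\Ot((n+d^2)d^\gamma)$. Put $\beta=\omega-2\in[0,1)$. By padding and splitting into batches, it suffices to treat $n=d^2$.

Apply Proposition~\ref{prop:tree} with $\ell=d$, so that $\calH_\ell$ is the whole space and $A=3$. Rotate the rows of $\calF_n(d,d)$ by $U$ using Lemma~\ref{lem:dense}, and then run the first circuit backward. That circuit is close to an isometry that intertwines $U^{\otimes n}$ with the row rotation. So the net effect is $U^{\otimes n}$, with ancillas restored, up to error $O(\delta)$.

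We count gates per qudit, ignoring factors $\Ot(d^{O(\eta)})$. The row rotation costs $d^\beta$. At a node with $t$ leaves we have $K\le2d$ and $K^2=\Ot(t)$, so the gates other than rotations cost $K^\omega/t\le d^\beta$. A rotation can be implemented in two ways:
\begin{itemize}
\item by Lemma~\ref{lem:dense}, at cost $1+dK^{\beta-1}$;
\item by Fact~\ref{fact:sym} and mass production in dimension $K$, at cost $K^\gamma$, for any admissible~$\gamma$.
\end{itemize}
The first method alone shows that some exponent is admissible. Now use the cheaper method at each node. Bounding the minimum by a weighted geometric mean gives
\[
 \min(K^\gamma,dK^{\beta-1})\le(K^\gamma)^{\frac{1-\beta}{\gamma+1-\beta}}(dK^{\beta-1})^{\frac{\gamma}{\gamma+1-\beta}}=d^{\frac{\gamma}{\gamma+1-\beta}} .
\]
Thus if $\gamma$ is admissible, so is every number greater than $\max(\beta,\gamma/(\gamma+1-\beta))$.

Let $\gamma^*$ be the infimum of the admissible exponents. If $\gamma^*>\beta$, then $\gamma^*/(\gamma^*+1-\beta)<\gamma^*$, a contradiction. Hence $\gamma^*\le\beta$. For fixed $\eta$, the construction is nested a constant number of times.
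\end{proof}

\section{Finding the highest weight vector}\label{sec:hw}

In this section we prove Theorem~\ref{thm:hw}. Queries preserve each irreducible summand of a representation, so we may analyze one irreducible representation at a time.

\subsection{The Ginibre measurement}

If $Z=kT$ is the QR decomposition of a $w\times w$ Ginibre matrix, then the entries of $T$ are independent. Those above the diagonal are standard complex Gaussians, and $T_{aa}^2\sim\mathrm{Gamma}(w-a+1)$. Hence $\E\|\pi_\lambda(Z)h_\lambda\|^2=(w)_\lambda$. By Schur's lemma,
\begin{equation}\label{eqn:complete}
 \E\,\pi_\lambda(Z^\dagger Z)=(w)_\lambda\,I .
\end{equation}

\begin{definition}
The \emph{Ginibre measurement} on $\V_\lambda^w$ has as its outcome a pair $(A,B)$ of $w\times w$ matrices. Its Kraus operator, relative to the distribution of two independent Ginibre matrices, is $\pi_\lambda(BA^\dagger)/(w)_\lambda$.
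\end{definition}

By~\eqref{eqn:complete} this is a valid measurement. If its outcome is discarded, it leaves the maximally mixed state, since the distribution of $B$ is unitarily invariant.

\begin{proposition}\label{prop:ginibre}
The Ginibre measurement can be performed with error $\delta$, and with its outcome rounded to any polylogarithmic number of bits, using one rotation and $\Ot(w^{\omega+\eta})$ other gates. The same circuit works for every partition $\lambda$ of polynomially bounded size. It may be given access to $\pi_\lambda\otimes\det^m$ in place of $\pi_\lambda$, for a known, polynomially bounded integer~$m$.
\end{proposition}

\begin{proof}
For Hermitian $X$ let $U(X)=(1+iX)(1-iX)^{-1}$. Almost every $W\in\C^{w\times w}$ can be written uniquely as $Y^{1/2}U(X)$ with $Y>0$. Let $\Phi(W)=(Y,X)$ and $\calP=\calP_\Phi$. We write $\propto$ for equality up to a factor depending only on~$w$. The standard Jacobians are
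\[
 dW\propto dY\,dU,\qquad dU\propto\det(1+X^2)^{-w}\,dX,
\]
where $dU$ is Haar measure. So $\calP$ takes a function of the form $f(WW^\dagger)$ to a multiple of $f(Y)\varphi(X)$, where $\varphi\propto\det(1+X^2)^{-w/2}$ is a unit vector.

\medskip\noindent\emph{The procedure.} On input $v\in\V^w_\lambda$, do the following.
\begin{enumerate}
\item Prepare two registers $X,X'$ in the state $\varphi$. Each is obtained by applying $\calP$ to the Gaussian $e^{-\tr WW^\dagger}$ and discarding the unentangled register~$Y$.
\item Controlled on $X$, rotate by $U(X)$ and multiply by the phase $e^{i(w-2m)\tr\arctan X}$. This gives
\[
 F(X)\propto\det(1-iX)^{-w}\,\pi_\lambda(U(X))\,v .
\]
\item Apply the Fourier transform with kernel $e^{-i\tr XY}$, obtaining $\widehat F(Y)$.
\item Apply $\calP^{-1}$ to $(Y,X')$, obtaining $G(W)\propto\widehat F(WW^\dagger)$.
\item Perform heterodyne detection on $W$. That is, pair each real coordinate with a Gaussian ancilla, rotate the pair by $45^\circ$, Fourier transform one member, and measure both.
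\end{enumerate}

\noindent\emph{Correctness.} Step~4 requires $\widehat F$ to be supported on $Y>0$. For now, let $G$ come from the restriction of $\widehat F$ to this cone. With suitable labeling of the outcomes, the amplitude of $(A,B)$ in step~5, relative to the Ginibre distribution, is the Bargmann transform
\[
 \mathcal B(A,B)\propto\int\chi(W)\,G(W)\,dW,\qquad
 \chi(W)=e^{-\tr W^\dagger W+\sqrt2\tr A^\dagger W+\sqrt2\tr W^\dagger B-\tr A^\dagger B}.
\]
Since $2(1+iX)^{-1}-1=U(X)^\dagger$, a Gaussian integral gives
\[
 \int\chi(W)\,e^{-i\tr XWW^\dagger}\,dW\propto\det(1+iX)^{-w}\,e^{\tr U(X)^\dagger BA^\dagger}.
\]
The left side is the Fourier transform of the pushforward of $\chi$ under $W\mapsto WW^\dagger$. By Plancherel's theorem and the formula for $dU$,
\begin{equation}\label{eqn:amplitude}
 \mathcal B(A,B)\propto\int_{\U(w)}e^{\tr U^\dagger BA^\dagger}\,\pi_\lambda(U)\,v\,dU=\frac{\pi_\lambda(BA^\dagger)\,v}{(w)_\lambda}.
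\end{equation}
The equality follows from the expansion $e^{\tr H}=\sum_\mu\frac{\dim(\mu)}{|\mu|!}s_\mu(H)$, Schur orthogonality, and~\eqref{eqn:hook}.

To find the constant in~\eqref{eqn:amplitude}, take $\lambda$ empty. We have $\det(1-iX)^{-w}\propto\int_{Y>0}e^{-\tr(1-iX)Y}dY$. So $\widehat F$ is supported on the cone and $G$ is the normalized Gaussian, which shows that the constant has modulus~$1$. For general $\lambda$, equations~\eqref{eqn:complete} and~\eqref{eqn:amplitude} now give $\|G\|=1$. Thus nothing was lost in restricting to the cone, and the procedure is exactly the Ginibre measurement.

\medskip\noindent\emph{Discretization.} Throughout, ``polynomial'' refers to $w$, $|\lambda|$, $|m|$, and $1/\delta$. The unitary in step~2 has a polynomial Lipschitz constant, and $\|\nabla F\|$ is polynomially bounded. Under $|F|^2=\varphi^2$, the matrix $U(X)$ is Haar distributed, so $\|X\|>x$ with probability $O(w/x)$. Lemma~\ref{lem:fourier} therefore applies to step~3. By~\eqref{eqn:amplitude}, $G$ has $2|\lambda|$ oscillator quanta. So $\|\nabla G\|$ and $\E\|W\|_F^2$ are polynomially bounded, and Lemmas~\ref{lem:fourier} and~\ref{lem:change} apply to step~5.

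For steps 1 and~4, it suffices to implement $\calP$ on such states $G$, the Gaussian being one of them. The inverse circuit then takes $\calP G$ to a state close to~$G$. We check the hypotheses of Lemma~\ref{lem:change}.

Under $|G|^2$, the polar factor $U$ of $W$ is Haar distributed. Together with Lemma~\ref{lem:smin}, this shows that $\|W\|$, $\|W^{-1}\|$, and $\|(1+U)^{-1}\|$ are polynomially bounded except with probability~$\delta^2$. Near this set and its image, $\Phi^{\pm1}$ are compositions of products, inverses, and square roots of well-conditioned matrices. Their derivatives are polynomially bounded, and Fact~\ref{fact:la} evaluates them.

To factor $\Phi'$, take a singular value decomposition $W=U_1\Sigma U_2^\dagger$ and write $dW=U_1\Theta U_2^\dagger$. Then
\[
 dY=U_1(\Theta\Sigma+\Sigma\Theta^\dagger)U_1^\dagger,\qquad
 dX=\frac1{2i}(1+iX)\,U_2\Omega U_2^\dagger\,(1-iX),\qquad
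 \Omega_{ab}=\frac{\Theta_{ab}-\overline{\Theta_{ba}}}{\Sigma_{aa}+\Sigma_{bb}} .
\]
Multiplications by unitaries are orthogonal maps. The map $\Theta\mapsto(\Theta\Sigma+\Sigma\Theta^\dagger,\Omega)$ is a direct sum of real blocks of size at most~$2$, each of which we factor by its singular value decomposition. In an eigenbasis of $X$, congruence by $1+iX$ multiplies each entry by a scalar. This is the required factorization.
\end{proof}

\subsection{Repeating the measurement}

Put $l_a=\lambda_a+w-a$, so that $l_1>\dots>l_w$, and assume $l_w\ge1$. Let $j$ be even. Starting from the maximally mixed state on $\V_\lambda^w$, perform the Ginibre measurement $j/2$ times. The combined Kraus operator is $\pi_\lambda(g)/(w)_\lambda^{j/2}$, where $g=Z_j\cdots Z_1$ is known from the outcomes. Let $H=gg^\dagger$.

\begin{lemma}\label{lem:hidden}
There is a random unitary $k$, jointly distributed with the outcomes, such that the final state is $\pi_\lambda(k)h_\lambda$ and $k^\dagger Hk=TT^\dagger$. Here $T$ is a product of $j$ independent upper triangular matrices with independent entries. In each factor, the entries above the diagonal are standard complex Gaussians, and the square of the $a$th diagonal entry is $\mathrm{Gamma}(l_a+1)$. The columns $f_a$ of $k$ satisfy
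\begin{equation}\label{eqn:moments}
 \E\,f_a^\dagger Hf_a\le w\,(l_a+1)^j,\qquad\E\,f_a^\dagger H^{-1}f_a\le w\,l_a^{-j}.
\end{equation}
\end{lemma}

\begin{proof}
The maximally mixed state is the mixture of $\pi_\lambda(k_0)h_\lambda$ over Haar random~$k_0$. Define QR decompositions $Z_ik_{i-1}=k_iT_i$, and put $k=k_j$ and $T=T_j\cdots T_1$. Then $gk_0=kT$, and
\[
 \pi_\lambda(g)\pi_\lambda(k_0)h_\lambda=\prod_{i,a}(T_i)_{aa}^{\lambda_a}\cdot\pi_\lambda(k)h_\lambda .
\]
Under the Ginibre distribution the $T_i$ are independent, with the distribution described before~\eqref{eqn:complete}. The Born rule reweights this by $\prod_{i,a}(T_i)_{aa}^{2\lambda_a}$, which gives the stated distribution.

Next, averaging over $k_0$ shows that the outcomes have density $s_\lambda(H)/(s_\lambda(I)(w)_\lambda^j)$. Under the Ginibre distribution, \eqref{eqn:complete} gives $\E s_\mu(H)=s_\mu(I)(w)_\mu^j$ for every partition~$\mu$. Also $(w)_{\lambda+e_a}/(w)_\lambda=l_a+1$ and $(w)_{\lambda-e_a}/(w)_\lambda=1/l_a$. By~\eqref{eqn:pieri},
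\[
 \E\|T\|_F^2=\sum_a\frac{s_{\lambda+e_a}(I)}{s_\lambda(I)}(l_a+1)^j\le w(l_1+1)^j,\qquad
 \E\|T^{-1}\|_F^2=\sum_a\frac{s_{\lambda-e_a}(I)}{s_\lambda(I)}\,l_a^{-j}\le w\,l_w^{-j}.
\]
These bounds hold for every strictly decreasing sequence $l$ of positive integers.

Now $f_a^\dagger Hf_a$ is the squared norm of row $a$ of~$T$. That row lies in the block of $T$ indexed by $a,\dots,w$, which is a product of the same kind with parameters $l_a,\dots,l_w$. Similarly, $f_a^\dagger H^{-1}f_a$ is the squared norm of column $a$ of $T^{-1}$. That column lies in the inverse of the block indexed by $1,\dots,a$, whose parameters are $l_1,\dots,l_a$. Applying the two bounds to these blocks proves~\eqref{eqn:moments}.
\end{proof}

The algorithm does not know $k$, but it can diagonalize~$H$. Let $u_1,\dots,u_w$ be the eigenvectors, and write the eigenvalues as $z_1^j\ge\dots\ge z_w^j$. Then
\begin{equation}\label{eqn:overlap}
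 |\langle u_b,f_a\rangle|^2\le\min\bigl(z_b^{-j}\,f_a^\dagger Hf_a,\ z_b^{\,j}\,f_a^\dagger H^{-1}f_a\bigr).
\end{equation}
By Markov's inequality, with probability at least $1-\delta$ we have, for all $a$ and $b$,
\begin{equation}\label{eqn:banded}
 |\langle u_b,f_a\rangle|^2\le\frac{2w^2}{\delta}\,\min\Bigl(\frac{l_a+1}{z_b},\ \frac{z_b}{l_a}\Bigr)^j .
\end{equation}
Thus $u_b$ overlaps only those $f_a$ for which $l_a$ is close to~$z_b$.

We will take $j$ logarithmic. By~\eqref{eqn:moments}, polylogarithmic precision then suffices to make the computed eigendecomposition exact for a matrix between $H/2$ and~$2H$. So rounding costs only a factor of $2$ in~\eqref{eqn:overlap} and~\eqref{eqn:banded}, and we ignore it.

\subsection{Proof of Theorem~\ref{thm:hw}}

Fix an even integer $R\ge16$ with $1/\log_2R\le\eta$. We describe a recursive procedure $\textsc{Raise}(M)$, where $M\ge R$ is a power of~$R$. It acts on a \emph{block} of $w$ consecutive coordinates, using only that block's group $\U(w)$. Its goal is to leave the block in a highest weight vector. It is given the following promise about every highest weight $\nu$ in the support of its input:
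\begin{quote}
the numbers $\nu_a-a$ lie in a known interval of length $M$ with integer endpoints.
\end{quote}
Initially there is one block, of width $K$, and the promise holds for some $M\le R(t+K)$.

Using the promise, choose an integer $m$ such that $\lambda=\nu-(m,\dots,m)$ satisfies
\[
 l_a=\lambda_a+w-a\in[M,2M]\qquad\text{for all }a.
\]
We work with $\pi_\lambda$, and subtract $m$ from all weights. Let $\eps$ be a sufficiently small polynomial in $\delta/(t+K)$. Let $j$ be an even integer that is a sufficiently large constant multiple of $\log(1/\eps)$.

\medskip\noindent\emph{Step 1: align.} Perform one Ginibre measurement and discard its outcome, making the state maximally mixed. Perform $j/2$ more, diagonalize $H$, and rotate so that $u_1,\dots,u_w$ become the standard basis. The state is still of the form $\pi_\lambda(k)h_\lambda$. We keep the names $k$ and $f_a$ for the rotated unitary and its columns. If $M=R$, stop.

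\medskip
We first check this base case. There are only constantly many possibilities for~$l$. Let $\mu_a$ be the mean of the $a$th diagonal entry of a triangular factor in Lemma~\ref{lem:hidden}. The $\mu_a$ are strictly decreasing, and Jensen's inequality gives the strict bound
\[
 \mu_{a+1}^2<l_{a+1}+1\le l_a .
\]
Entrywise, $\E|T|$ is at most the $j$th power of a fixed triangular matrix with diagonal $\mu_1,\dots,\mu_w$. So row $a$ of $T$ has expected norm $O(\mu_a^j)$. Except with probability $\eps$, we therefore have
\[
 f_a^\dagger Hf_a\le\poly(1/\eps)\,\mu_a^{2j},\qquad f_a^\dagger H^{-1}f_a\le\poly(1/\eps)\,l_a^{-j}\qquad\text{for all }a.
\]
Fix $a<w$ and a constant $\theta$ strictly between $\mu_{a+1}^2$ and~$l_a$. By~\eqref{eqn:overlap}, each $u_b$ with $z_b>\theta$ has overlap at most $\eps$ with $f_{a+1},\dots,f_w$. Each remaining $u_b$ has overlap at most $\eps$ with $f_1,\dots,f_a$. Hence the span of $f_1,\dots,f_a$ is within $O(\eps)$ of the span of $u_1,\dots,u_a$. As this holds for every $a$, the matrix $k$ is within $O(\eps)$ of a diagonal unitary. So the state is within $O(\eps)$ of a multiple of~$h_\lambda$.

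Now suppose $M\ge R^2$. Put $\Delta=M/(8R)\ge2$, and define thresholds
\[
 \theta_s=2M-4s\Delta,\qquad s=0,1,\dots,2R+1.
\]
Let $a_s$ be the number of indices $a$ with $l_a>\theta_s$. Then $a_0=0$ and $a_{2R+1}=w$. Call the intervals $(a_{s-1},a_s]$ \emph{segments}. The algorithm does not yet know them. For $1\le s\le2R$ it does know the \emph{window} $(p_s,q_s]$, where
\[
 p_s=\#\{b:z_b>\theta_s+\Delta\},\qquad q_s=\#\{b:z_b\ge\theta_s-\Delta\}.
\]
Since $q_s\le p_{s+1}$, the windows are disjoint.

\medskip\noindent\emph{Step 2: cut.} Run $\textsc{Raise}(M/R)$ on all windows in parallel, and measure the weight $(x_1,\dots,x_w)$. Take $a_s$ to be $p_s$ plus the number of $b\in(p_s,q_s]$ with $x_b+w-b>\theta_s$.

\medskip\noindent\emph{Step 3: finish.} Run $\textsc{Raise}(M/R)$ on all segments in parallel.

\medskip
The analysis rests on a factorization of~$k$.

\begin{lemma}\label{lem:brick}
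With probability $1-\eps$, the following holds after Step~1. We have $p_s\le a_s\le q_s$ for $1\le s\le2R$. Moreover, $k$ is within $O(\eps)$ of a product $k'k''$ of unitaries, where $k'$ acts separately within each window and $k''$ acts separately within each segment.
\end{lemma}

\begin{proof}
If $|z_b-l_a|>\Delta$, the minimum in~\eqref{eqn:banded} is at most $1-1/(48R)$. By the choice of $j$, with probability $1-\eps$ all such overlaps are at most $\eps/w$. Let $P_p$ project onto the first $p$ coordinates, and let $F_s$ project onto the span of $f_1,\dots,f_{a_s}$. Then
\[
 \|(1-F_s)P_{p_s}\|\le\eps,\qquad\|(1-P_{q_s})F_s\|\le\eps .
\]
So $F_s$ is within $O(\eps)$ of $P_{p_s}$ plus the compression of $F_s$ to the $s$th window. That compression is within $O(\eps)$ of a projector. Rounding it gives a projector $F_s'$ with
\[
 P_{p_s}\le F'_s\le P_{q_s},\qquad\|F_s'-F_s\|=O(\eps).
\]
It has rank $a_s$, so $p_s\le a_s\le q_s$. Put $F_0'=0$ and $F'_{2R+1}=1$. The $F'_s$ are nested, because $q_s\le p_{s+1}$.

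The matrix $\sum_s(F'_s-F'_{s-1})(F_s-F_{s-1})$ is within $O(\eps)$ of the identity, and it intertwines each $F_s$ with~$F_s'$. Its polar factor $V$ has the same two properties. Choose $k'$, acting within the windows, so that $k'P_{a_s}k'^\dagger=F_s'$ for all~$s$. Then $k''=k'^\dagger Vk$ commutes with every $P_{a_s}$, and $k'k''=Vk$.
\end{proof}

Up to error $O(|\lambda|\eps)$, we may therefore assume that the state after Step~1 is $\pi_\lambda(k')\xi$, where $\xi=\pi_\lambda(k'')h_\lambda$. The vector $\xi$ lies in the top space at every~$a_s$.

\begin{lemma}\label{lem:cut}
On input $\pi_\lambda(k')\xi$, the calls in Step~2 satisfy their promise. If they succeed, then Step~2 computes each $a_s$ correctly and leaves the state in the top space at every~$a_s$.
\end{lemma}

\begin{proof}
Decompose $\xi$ into isotypic components for the unitary group of the $s$th window. Consider a nonzero component, with highest weight $(y_b)_{p_s<b\le q_s}$. By Fact~\ref{fact:top}, $\xi$ is killed by the $E_{bc}$ with $p_s<b\le a_s<c\le q_s$, and hence so is the component. By Fact~\ref{fact:top} applied to the window, the component has highest weight $(y_b)_{b\le a_s}$ under the unitary group of $(p_s,a_s]$. Likewise it has highest weight $(y_b)_{b>a_s}$ under the unitary group of $(a_s,q_s]$.

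These two intervals lie in segments $s$ and $s+1$ respectively. So Facts~\ref{fact:top} and~\ref{fact:branch} give $\lambda_{a_s}\le y_b\le\lambda_{a_{s-1}+1}$ for $b\le a_s$, and $\lambda_{a_{s+1}}\le y_b\le\lambda_{a_s+1}$ for $b>a_s$. It follows that
\begin{equation}\label{eqn:ranges}
 y_b+w-b\in
 \begin{cases}
 (\theta_s,\theta_{s-1}]&\text{if }p_s<b\le a_s,\\
 (\theta_{s+1},\theta_s]&\text{if }a_s<b\le q_s.
 \end{cases}
\end{equation}
The rotation $k'$ preserves the isotypic components of the windows, and $\theta_{s-1}-\theta_{s+1}=M/R$. So the promise holds. After a successful call, the weight on the window is $(y_b)$. By~\eqref{eqn:ranges}, Step~2 then finds~$a_s$.

For the last claim, consider the observable
\[
 N_{p_s}+\sum_{p_s<b\le a_s}y_b ,
\]
where $y$ is the highest weight of the window. By the first paragraph it agrees with $N_{a_s}$ on~$\xi$, so its value there is $\lambda_1+\dots+\lambda_{a_s}$. It commutes with rotations within windows and with weight queries. Thus its value is unchanged by $k'$ and by Step~2. Once the window is in a highest weight vector, the observable again agrees with $N_{a_s}$. Hence $N_{a_s}$ has its largest possible value.
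\end{proof}

By Lemma~\ref{lem:cut} and Fact~\ref{fact:top}, after Step~2 the $s$th segment carries the irreducible representation with highest weight $(\lambda_{a_{s-1}+1},\dots,\lambda_{a_s})$. The corresponding $l_a$ lie in $(\theta_s,\theta_{s-1}]$, so the calls in Step~3 satisfy their promise. If they succeed, the state is the tensor product of the segments' highest weight vectors, which is~$h_\lambda$.

It remains to count. A call to $\textsc{Raise}(M)$ makes two rounds of parallel calls to $\textsc{Raise}(M/R)$. So the whole algorithm consists of $O(2^{\log_RM})=O((t+K)^\eta)$ rounds, on a schedule that does not depend on the data. Within a round the blocks are disjoint, and their rotations combine into rotations by single block-diagonal matrices. A round therefore takes $O(j)$ queries. It takes $\Ot(K^{\omega+\eta})$ other gates, by Proposition~\ref{prop:ginibre} and the padding described in Section~\ref{sec:prelims}; registers beyond a block's true width stay idle.

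There are $\poly(t+K)$ blocks in total, and each contributes error at most $\poly(t+K)\,\eps$. By the choice of $\eps$, the total error is at most~$\delta$. \hfill$\square$

\end{document}
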